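# The optimal measurement depth for single-copy tomography at every rank $r\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-copy tomography of an $n$-qubit state of rank at most $r$ needs $\Theta(dr^2/\epsilon^2)$ copies, where $d=2^n$ and $\epsilon$ is the trace-norm error. Ancilla-free measurement circuits of depth $O(\log n)$ are known to reach this rate. Here we determine the smallest depth that reaches it, up to a constant factor, for every $r\ge2$. Write $\log(2d/r)=n^{1-\gamma}$. With all-to-all gates the optimal depth is $\Theta(\min\{\log\log n,\log(2/\gamma)\})$, so constant depth is sample-optimal whenever $r\ge d/2^{n^{0.99}}$. On a $D$-dimensional grid it is $\Theta((\log n)^{1/D})$ at every rank, including full rank. The upper bounds use nonadaptive Clifford circuits. The lower bounds allow arbitrary two-qubit gates, adaptively chosen circuits and any estimator.

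## 1 Introduction

The state of $n$ qubits is a density matrix $\rho$ of dimension $d=2^n$. Quantum state tomography (QST) asks for a classical description of $\rho$, computed from measurements on independent copies. Its main cost is the number $T$ of copies, called the sample complexity.

**Definition 1.** A protocol performs $(\epsilon,\delta)$-QST for rank $r$ if, for every $\rho$ of rank at most $r$, its output $\hat\rho_T$ satisfies $\Pr(\|\hat\rho_T-\rho\|_{\rm tr}\ge\epsilon)\le\delta$.

Joint measurements on all copies achieve $T=O(dr/\epsilon^2)$ [1, 2]. If copies are measured one at a time, the optimal rate is $\Theta(dr^2/\epsilon^2)$ [3, 4], even with adaptivity [5, 6]. The first protocols to reach this rate used deep circuits.

Cho and Kim [7] showed that ancilla-free circuits of depth $O(\log n)$ give $T=O(dr^2\log(d/\delta)/\epsilon^2)$, and the optimal rate when $r=d$. Zhao [8] removed the factor $\log d$ for all ranks at the same depth. These results leave open how much depth is needed, and whether the answer depends on the rank.

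### 1.1 Contributions

We answer both questions. For $2\le r\le d$ define

$$\Delta=\log\frac{2d}{r}\in[1,n],\qquad \alpha=\frac{\Delta}{2n},\qquad \xi=\frac{\log(2n)}{\log(1/\alpha)}\in[1,\log 2n],$$

so that $\alpha^\xi=1/(2n)$. Let

$$t_*=\begin{cases}1+\log\xi&\text{with all-to-all gates},\\ (\log n)^{1/D}&\text{on a $D$-dimensional grid}.\end{cases}\tag{1}$$

Theorem 1 shows that depth $O(t_*)$ gives the optimal rate. Theorem 2 shows that a small constant multiple of $t_*$ does not. The optimal depths are therefore as follows.

| Rank | Line | $D$-dimensional grid | All-to-all |
|---|---|---|---|
| $2\le r\le d^{0.99}$ | $\Theta(\log n)$ | $\Theta((\log n)^{1/D})$ | $\Theta(\log\log n)$ |
| $\Delta=n^{1-\gamma}$, $\frac1{\log n}\le\gamma\le1$ | $\Theta(\log n)$ | $\Theta((\log n)^{1/D})$ | $\Theta(\log(2/\gamma))$ |
| $d/2^{n^{0.99}}\le r\le d$ | $\Theta(\log n)$ | $\Theta((\log n)^{1/D})$ | $\Theta(1)$ |

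The main new parts are the rank-dependent upper bound and the lower bounds. The rank-independent upper bounds $O(\log\log n)$ and $O((\log n)^{1/D})$ combine two known ideas: the variance bound of Cho, Oh and Kim [9], and code-based random circuits of the kind used by Du, Cheng and Ma [10]. We prove the versions we need. Appendix A discusses related work.

## 2 Preliminaries

A circuit of depth $t$ has $t$ layers of one- and two-qubit gates with disjoint supports. On a grid, the qubits fill a $D$-dimensional cube and gates act on nearest neighbours. Each copy is measured by applying a circuit $U$ to its $n$ qubits and reading an outcome $b\in\{0,1\}^n$. There are no ancillas or mid-circuit measurements. In an *adaptive* protocol, $U$ may depend on the outcomes of earlier copies.

Constants depend only on $D$, and $n$ is assumed to exceed a constant. We write $\log$ for $\log_2$, and use the operator, Frobenius and trace norms $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm tr}$.

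For $P\in\{I,X,Y,Z\}^n$, let $|P|$ be its weight and $\rho_P=\operatorname{Tr}(\rho P)$. There are $N_w=\binom nw3^w$ Paulis of weight $w$. Put $|\psi\rangle=U^\dagger|b\rangle$ and $\langle A\rangle=\langle\psi|A|\psi\rangle$.

A Clifford circuit measures the set $S=\{P:UPU^\dagger\in\pm\{I,Z\}^n\}$, which is a group of size $d$ up to signs. We have $\langle P\rangle=\pm1$ for $P\in S$, and $\langle P\rangle=0$ otherwise. For a Clifford ensemble, following [7], define

$$m_P=\Pr(P\in S),\qquad \lambda_P=d\,m_P,\qquad \tau(P,Q)=\Pr(P,Q\in S).$$

The Born rule gives

$$\mathbb E\langle P\rangle=m_P\rho_P,\qquad \mathbb E\langle P\rangle\langle Q\rangle=\tau(P,Q)\operatorname{Tr}(\rho PQ).\tag{2}$$

Hence the classical shadow $\hat\rho=\sum_P\lambda_P^{-1}\langle P\rangle P$ is unbiased [11].

The Clifford group $\mathrm{Cl}(k)$ is a unitary 3-design [12]. For this group and distinct nonidentity $P,Q$,

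$$m_P=\frac1{2^k+1},\qquad \tau(P,Q)\le\frac2{(2^k+1)(2^k+2)}.\tag{3}$$

## 3 Unitary ensembles

All our blocks are drawn from a shallow substitute for $\mathrm{Cl}(k)$, constructed in Appendix B.

**Lemma 1.** *For every $k$ there is an exact unitary 3-design $\mathcal D_k$ of $k$-qubit Clifford unitaries that satisfies (3). Its elements have depth $O(\log 2k)$ with all-to-all gates. If the $k$ qubits lie in a grid box with all sides in $[\ell,4\ell]$, they can be implemented inside that box in depth $O(\ell)$.*

A *shuffle* is a uniformly random permutation of the qubits, together with independent uniform single-qubit Cliffords. It has all-to-all depth at most three. If an ensemble starts with a shuffle, then $m_P$ depends only on $w=|P|$:

$$m_w=A_w/N_w,\qquad A_w=\mathbb E\,\#\{P\in S:|P|=w\}.\tag{4}$$

**Shuffled block ensemble $\mathcal E_1$.** Let $k=\lceil C_0\xi\rceil$ for a large constant $C_0$, and let $L=k/10$. Shuffle, and cut the qubits into $m$ blocks of sizes $k_j\in[k,2k)$. On block $j$ apply an independent element of $\mathcal D_{k_j}$, *conditioned on measuring no nonidentity Pauli of weight less than $L$*. By (3), the excluded event has probability at most

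$$2^{-k_j}\sum_{u<k_j/10}\binom{k_j}u3^u\le2^{-k/3}.\tag{5}$$

This is the one-layer ensemble of [7] with the shuffle and the conditioning added. Its depth is $O(1+\log\xi)$.

**Auxiliary ensemble $\mathcal E_{\rm B}$.** Shuffle, measure $\lfloor(n-1)/2\rfloor$ pairs in the Bell basis, and measure the remaining one or two qubits in the computational basis.

**Two-layer ensemble $\mathcal E_2$.** Let $h=\lceil\log n\rceil$. Cut the qubits into blocks $B_1,\dots,B_m$ of sizes between $4h+4$ and $O(h)$. Write $B_j=L_j\sqcup R_j$ with $|L_j|=h$. Apply independent designs from Lemma 1, first to each $B_j$ and then to each $R_j\cup L_{j+1}$ for $0\le j\le m$, where $R_0=L_{m+1}=\emptyset$. The all-to-all depth is $O(\log\log n)$.

On a grid, put $\ell=\lceil(4h+4)^{1/D}\rceil$ and cut each axis into intervals with lengths in $[\ell,2\ell)$. Order the resulting boxes $B_j$ so that consecutive ones share a face. Each $B_j\cup B_{j+1}$ is then a box. Treating even and odd $j$ in turn gives depth $O((\log n)^{1/D})$.

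## 4 Sample complexity analyses

**Theorem 1 (Upper bound).** *Let $2\le r\le d$ and $\epsilon,\delta\in(0,1)$. In either architecture, nonadaptive Clifford measurements of depth $O(t_*)$ perform $(\epsilon,\delta)$-QST for rank $r$ with*
$$T=O\big(dr^2\log(2/\delta)/\epsilon^2\big).$$

*Proof sketch.* The main case is all-to-all gates with $\xi\le\sqrt{\log n}$. We use $\mathcal E_1$ for Paulis of weight close to $3n/4$, and $\mathcal E_{\rm B}$ for the few others.

Because of the conditioning, the weight of a random element of $S$ is locally very close to binomial. This gives $\lambda_P=1+o(1)$ on typical Paulis.

The analysis of [7] bounds the second moment $\Sigma$ of the shadow in operator norm. We show instead that $\Sigma$ is $O(d)$ outside an exceptional subspace on which its trace is $O(dr)$. The proof applies hypercontractivity to each Pauli weight separately. The noise that touches the exceptional subspace is small in Frobenius norm, and the remaining noise is small in operator norm. Projecting onto states of rank at most $r$ handles both, without knowledge of the subspace (Appendix C).

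In all other cases $\mathcal E_2$ has depth $O(t_*)$, and it satisfies

$$\mathbb E\operatorname{Tr}(O\hat\rho)^2\le C\|O\|_{\rm F}^2\quad\text{for all states $\rho$ and Hermitian $O$}.\tag{6}$$

Median-of-means estimation over a net finishes the proof (Appendix D). ∎

**Theorem 2 (Lower bound).** *There are $c,\epsilon_0>0$ with the following property in either architecture. Let $2\le r\le d$, $\epsilon\le\epsilon_0$ and $1\le t\le c\,t_*$. Every adaptive protocol that performs $(\epsilon,1/3)$-QST for rank $r$ with circuits of depth $t$ has*
$$T\ge c\,\frac{dr^2}{\epsilon^2}\,\min\Big\{\frac1\epsilon,\ 2^{\sqrt n}\Big\}.$$
*On a grid with $\Delta<n^{3/4}$, the minimum can be replaced by $2^{\sqrt n}$.*

*Proof sketch.* We bound the Fisher information of a single copy, uniformly over circuits. There are two obstructions (Appendix E).

The first comes from light cones. If about $\Delta$ qubits are in a random pure product state, a shallow circuit produces outcomes concentrated on a tiny set. Superposing many such states gives one subspace of dimension $\Omega(r)$ that behaves this way for *every* shallow circuit. We mix it with a generic pure state, which masks small rotations of the subspace on almost all outcomes.

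The second comes from the area law and handles high ranks on grids. The Pauli expansion of a shallow basis vector is concentrated on strings that are trivial on unusually many small cubes. Perturbations along the other strings are nearly invisible. ∎

Thus a guarantee $T\le Cdr^2/\epsilon^2$, with $C$ independent of $n$ and $\epsilon$, is achievable at depth $O(t_*)$ and requires depth $\Omega(t_*)$.

By Theorem 2 with $r=2$, no ensemble of depth $o(\log\log n)$ satisfies (6). So whenever $t_*=o(\log\log n)$, Theorem 1 cannot be derived from that shadow guarantee.

## 5 Discussion

The logarithmic depth of Refs. [7, 8] is optimal on a line, even at full rank. On a planar grid the optimal depth is $\sqrt{\log n}$. With long-range gates it decreases as the rank grows, and becomes constant while $d/r$ is still as large as $2^{n^{0.99}}$.

Theorem 2 does not cover pure states, for which single-qubit measurements are already optimal up to logarithmic factors [13]. At low rank it also leaves room for shallower protocols with a worse dependence on $\epsilon$. Our estimator runs in time polynomial in $d$ and $T$ when $r/\epsilon\ge n^2$, but otherwise it searches over a net. The constants are large, and we make no claim about small devices.

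## References

1. J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu, STOC 2016.
2. R. O'Donnell, J. Wright, STOC 2016.
3. R. Kueng, H. Rauhut, U. Terstiege, Appl. Comput. Harmon. Anal. 42, 88 (2017).
4. M. Guţă, J. Kahn, R. Kueng, J. Tropp, J. Phys. A 53, 204001 (2020).
5. S. Chen, B. Huang, J. Li, A. Liu, M. Sellke, FOCS 2023.
6. A. Nayak, X. Zhou, arXiv:2609.10514.
7. G. Cho, D. Kim, arXiv:2509.12703.
8. H. Zhao, arXiv:2610.00210.
9. G. Cho, C. Oh, D. Kim, arXiv:2609.39994.
10. Z. Du, S. Cheng, X. Ma, arXiv:2609.06528.
11. H.-Y. Huang, R. Kueng, J. Preskill, Nat. Phys. 16, 1050 (2020).
12. Z. Webb, Quantum Inf. Comput. 16, 1379 (2016); H. Zhu, Phys. Rev. A 96, 062336 (2017).
13. S. Grewal, M. Gupta, W. He, A. Sen, M. Singhal, arXiv:2601.04444.
14. G. Cho, D. Kim, arXiv:2611.06073.
15. M. Ippoliti, Quantum 8, 1293 (2024).
16. T. Schuster, J. Haferkamp, H.-Y. Huang, Science 389, 92 (2025).
17. L. Cui, T. Schuster, F. Brandão, H.-Y. Huang, arXiv:2507.06216.
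18. D. Spielman, IEEE Trans. Inf. Theory 42, 1723 (1996).
19. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, STOC 2008; E. Druk, Y. Ishai, ITCS 2014.
20. N. Alon, S. Lovett, Theory Comput. 9, 559 (2013).
21. E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade, ISIT 2019.
22. J. Acharya, A. Dharmavarapu, Y. Liu, N. Yu, STOC 2025, and arXiv:2507.22001.
23. A. Dalzell, N. Hunter-Jones, F. Brandão, PRX Quantum 3, 010333 (2022).
24. N. Alon, F. Chung, R. Graham, SIAM J. Discrete Math. 7, 513 (1994).
25. A. Montanaro, T. Osborne, Chicago J. Theor. Comput. Sci. (2010); C. King, Commun. Math. Phys. 328, 285 (2014).
26. T. Brailovskaya, R. van Handel, Geom. Funct. Anal. 34, 1734 (2024).
27. P. Shor, R. Laflamme, Phys. Rev. Lett. 78, 1600 (1997).
28. S. Bobkov, M. Ledoux, Geom. Funct. Anal. 10, 1028 (2000).

## Appendix A: Related work

**Shallow tomography.** The closest results are [7] and [8], both at depth $O(\log n)$. Zhao's estimators run in polynomial time and adapt to the spectrum. Ref. [9] proves (6) for periodic two-layer Clifford circuits, and notes that $\widetilde O(n)$ ancillas reduce their all-to-all depth to $O(\log\log n)$. Refs. [9, 14] also reduce the number of settings, which we do not attempt. Shadows from Bell measurements were studied in [15].

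**Low-depth designs.** The two-layer architecture comes from [16]. Doubly logarithmic depth with ancillas was obtained in [17], and low-depth ancilla-free constructions from linear-size codes in [10]. We claim no priority for Lemma 1. Its proof uses Spielman's codes [18], the hashing method of [19], and the argument of Alon and Lovett [20] for passing from approximate to exact uniformity.

**Lower bounds.** Nayak and Zhou [6] prove the adaptive bound $\Omega(dr^2/\epsilon^2)$ using support rotations and the Fisher chain rule. We use both ideas, with the log-Sobolev method of [21]. Perturbing along poorly measured Paulis follows the single-qubit bounds of [22]. The failure of shallow circuits to anticoncentrate on product inputs is a standard obstruction for designs [16, 17, 23]. It does not by itself obstruct tomography, as the pure-state result [13] shows.

## Appendix B: Proof of Lemma 1

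For bounded $k$, take $\mathrm{Cl}(k)$. Assume now that $k$ is large.

**Tapered circuits.** Call a circuit *tapered* if each layer can be given an index $i\ge0$ such that the layer acts only on the first $k2^{-i}$ qubits and each index is used $O(1)$ times. A permutation is two layers of swaps. So a product of $O(1)$ tapered circuits and permutations is tapered. Its all-to-all depth is $O(\log k)$.

Any permutation of a box can be routed in depth proportional to its longest side [24]. Route the $k$ qubits to the sites nearest a corner, in order of $\ell_\infty$ distance. The first $w$ of them then lie in a sub-box with sides $O(w^{1/D})$. A layer on those qubits costs depth $O(w^{1/D})$: route partners next to each other, apply the gates, and route back. Summing the geometric series and undoing the initial routing gives depth $O(\ell)$.

**A code.** By the existence of bipartite expanders [18], there is $\kappa\in(0,1)$ with the following property. For each power of two $K\ge2$, some binary $K/2\times K$ matrix $H_K$ has $O(1)$ ones per row and column, and satisfies $|H_Kx|\ge|x|$ whenever $|x|\le\kappa K$. Define

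$$E_1x=(x,x,x,x),\qquad E_Kx=(y,x,H_{2K}y),\quad y=E_{K/2}H_Kx.$$

Then $|E_Kx|>\kappa K$ for $x\ne0$. Indeed, if $0<|x|\le\kappa K$, then $|y|>\kappa K/2$ by induction, and either $|y|>\kappa K$ or $|H_{2K}y|\ge|y|$.

Fix $K\in(k/20,k/10]$ and write $E=E_K$. The recursion gives a tapered CNOT circuit $\tilde E$ on $4K$ wires with $\tilde E\bar x=Ex$, where $\bar x$ is $x$ padded with zeros.

**Random phases.** Let $Y\ne0$ be a binary $K\times K$ matrix of rank at most 8. The rows and columns of $EYE^{\mathsf T}$ are codewords. It has more than $\kappa K$ nonzero rows, and they take fewer than 256 values. So it contains an all-ones rectangle with both sides at least $\kappa K/256$.

A random perfect matching misses a given rectangle of this size with probability $e^{-\Omega(K)}$, and there are $2^{O(K)}$ rectangles. Hence some union $\Gamma$ of $O(1)$ matchings meets them all. Let $R$ be a uniformly random binary matrix supported on $\Gamma$. Then the entrywise inner product $\langle E^{\mathsf T}RE,Y\rangle=\langle R,EYE^{\mathsf T}\rangle$ is a uniform bit for every such $Y$.

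The phase $(-1)^{x^{\mathsf T}E^{\mathsf T}REx'}$, on two equal or disjoint registers of at most $K$ qubits, has a tapered circuit. Borrow two other registers $u,u'$ of $4K$ qubits each. Apply the phase $(-1)^{(\tilde Eu)^{\mathsf T}R\tilde Eu'}$ four times, with $\bar x$ temporarily added to $u$ or not, and $\bar x'$ added to $u'$ or not. By bilinearity, the dependence on $u,u'$ cancels.

Split the $k$ qubits into at most 20 such registers. Apply an independent phase to each ordered pair, and then apply $\operatorname{diag}(1,i)$ to each qubit with probability $1/2$. On the labels of the Paulis $X^aZ^b$, this acts as the shear

$$(a,b)\mapsto(a,b+Ma),\qquad M=B+B^{\mathsf T}+\operatorname{diag}(s),$$

where $s$ is uniform and $B$ has independent blocks $E^{\mathsf T}RE$. For $Y=\sum_{i\le4}c_ia_i^{\mathsf T}$,

$$\sum_{i\le4}c_i^{\mathsf T}Ma_i=\langle B,Y+Y^{\mathsf T}\rangle+\langle s,\operatorname{diag}Y\rangle.$$

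This bit is zero if $Y$ is symmetric with zero diagonal, and uniform otherwise. So $(Ma_1,\dots,Ma_4)$ has the same law as for a uniform symmetric matrix $M$. Conjugating by Hadamards gives shears that update $a$.

**Mixing.** Consider linearly independent tuples $(a_i,b_i)_{i\le j}$, $j\le4$, with a fixed symplectic Gram matrix. By Witt's theorem they form one orbit of $\mathrm{Sp}=\mathrm{Sp}(2k,\mathbb F_2)$. If the $a_i$ are independent, a shear resamples the tuple $b$ uniformly subject to the $\binom j2$ linear Gram constraints. The same holds with $a$ and $b$ exchanged.

Update $a,b,a,b$ in turn. After the first update, the $a_i$ are independent except with probability $O(2^{-k})$. Fix them, and let $a'$ be a tuple such that $a,a'$ together are independent. All but an $O(2^{-k})$ fraction of tuples qualify.

There are $2^{kj-2\binom j2}$ tuples $b$ compatible with both $a$ and $a'$, and all but an $O(2^{-k})$ fraction are independent. So the next two updates reach $a'$ with probability at least $(1-O(2^{-k}))2^{-kj}$. After the fourth update, the laws from any two starting points are therefore within total variation distance $O(2^{-k})$.

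The uniform law on the orbit is stationary. Thirty repetitions thus give a distribution $\mu$ on tapered circuits that sends every 4-tuple to within $2^{-29k}$ of uniform on its orbit. If $\pi_j$ is the permutation representation on $j$-tuples, then

$$\|\mathbb E_\mu\pi_4-\mathbb E_{\rm Sp}\pi_4\|_{\rm op}\le2^{-21k}.$$

**Exactness.** Let $\mathcal F_j\subset L^2(\mathrm{Sp})$ be the real span of the entries of $\pi_j$. It is translation invariant and has dimension at most $2^{4kj}$, so $\|f\|_\infty\le2^{2kj}\|f\|_2$ on $\mathcal F_j$.

Only irreducible constituents of $\pi_4$ occur in $\mathcal F_4$. Hence the map $f\mapsto\mathbb E_{g\sim\mu}f(\cdot\,g)-\mathbb E_{\rm Sp}f$ has norm at most $2^{-21k}$ there. Evaluating at the identity gives

$$|\mathbb E_\mu f-\mathbb E_{\rm Sp}f|\le2^{-13k}\|f\|_2\qquad(f\in\mathcal F_4).$$

Suppose that $\mathbb E_{\rm Sp}\pi_2$ is outside the convex hull of $\pi_2(\operatorname{supp}\mu)$. Separation gives $f\in\mathcal F_2$ with mean 0 and norm 1 that is positive on $\operatorname{supp}\mu$. Since $f,f^2\in\mathcal F_4$ and $\|f\|_\infty\le2^{4k}$,

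$$1-2^{-9k}\le\mathbb E_\mu f^2\le2^{4k}\,\mathbb E_\mu f\le2^{-9k},$$

a contradiction. So some distribution on $\operatorname{supp}\mu$ acts on pairs of Pauli labels exactly as $\mathrm{Cl}(k)$ does, which gives (3).

Precede it by a uniform Pauli and call the result $\mathcal D_k$. The threefold twirl of $P\otimes Q\otimes R$ then vanishes unless $R\propto PQ$. In that case the signs cancel, and the twirl depends only on the action on the labels of $P,Q$. So $\mathcal D_k$ has the third moments of $\mathrm{Cl}(k)$. ∎

## Appendix C: Proof of Theorem 1 at high rank

Assume all-to-all gates and $\xi\le\sqrt{\log n}$. Then $\alpha\le2^{-\sqrt{\log n}}$, $\Delta=o(n)$ and $r\ge\sqrt d$. We use two published results. Write $\|G\|_{(p)}=(\operatorname{Tr}|G|^p/d)^{1/p}$.

**Fact 1 (Hypercontractivity [25]).** *If a Hermitian $G$ is a combination of Paulis of weight at most $w$, then $\|G\|_{(p)}\le(p-1)^{w/2}\|G\|_{(2)}$ for $p\ge2$.*

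**Fact 2 (Sharp matrix concentration [26]).** *Let $Z$ be a sum of independent centered Hermitian $d\times d$ matrices, each of operator norm at most $R$. Suppose that $\|\mathbb EZ^2\|_{\rm op}\le\sigma^2$, and that $\mathbb E\operatorname{Tr}(OZ)^2\le v^2\|O\|_{\rm F}^2$ for all Hermitian $O$. Then*
$$\mathbb E\|Z\|_{\rm op}\le2\sigma+C\big(\sqrt{v\sigma}\,\ln^{3/4}d+R^{1/3}\sigma^{2/3}\ln^{2/3}d+R\ln d\big).$$

Put $x=\alpha^{1/4}\ge(2n)^{-1/4}$, and call $P$ *typical* if $\big||P|-3n/4\big|\le xn$. For $\mathcal E_1$ define

$$X=\sum_{P\text{ typical}}\lambda_P^{-1}\langle P\rangle P.$$

The mean weight enumerator factorizes over blocks: $A(y)=\sum_wA_wy^w=\prod_ja_j(y)$. By (5), conditioning at most doubles any probability in a block. So for complex $|y|\le1/3$,

$$|a_j(y)-1|\le2\cdot2^{-k_j}\sum_{u\ge L}\binom{k_j}u|3y|^u\le2|3y|^L.\tag{7}$$

### C.1 Typical Paulis have $\lambda_P\in[1/2,2]$

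Let $\varphi(z)=A(z)/d$. This is the generating function of $\sum_jW_j$, where $W_j$ is the weight of a uniform element of the group measured on block $j$. Let $\varphi_0(z)=((1+3z)/4)^n$. By (4), $\lambda_P=[z^w]\varphi/[z^w]\varphi_0$ for $w=|P|$. The MacWilliams identity for stabilizer states [27] reads

$$\varphi(z)=\varphi_0(z)\,A\Big(\frac{1-z}{1+3z}\Big).$$

For typical $w$, put $z_0=w/(3(n-w))=1+O(x)$ and consider $z=z_0e^{i\vartheta}$.

*Case $|\vartheta|\le x$.* The argument $y$ of $A$ is $O(x)$, so $|3y|\le\alpha^{1/8}$. For $L\ge32\xi$ we have $\alpha^{L/8}\le(2n)^{-4}$, and (7) gives $|A(y)-1|\le n^{-2}$. In particular $\varphi(z_0)\le2\varphi_0(z_0)$.

*Case $x\le|\vartheta|\le\pi$.* By (3) and (5), $W_j$ is within total variation distance $2^{-k/3}+2^{-k}$ of $\mathrm{Bin}(k_j,3/4)$. It therefore takes two consecutive values with probability $\Omega(1/k)$ each. This remains true after tilting by $z_0^{W_j}$, because $kx=o(1)$. Each block thus contributes a factor $1-\Omega(\vartheta^2/k)$, and

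$$|\varphi(z)|\le\varphi(z_0)e^{-\Omega(nx^2/k^2)}\le n^{-2}\varphi_0(z_0).$$

The same bound holds for $|\varphi_0(z)|$.

Cauchy's formula now gives $|[z^w](\varphi-\varphi_0)|\le2n^{-2}\varphi_0(z_0)z_0^{-w}$. Since $w$ is the mode of $\mathrm{Bin}(n,w/n)$, we also have $[z^w]\varphi_0\ge\varphi_0(z_0)z_0^{-w}/(n+1)$. Hence $\lambda_P=1+O(1/n)$. It follows that $\|X\|_{\rm op}\le\|X\|_{\rm F}\le2d$.

### C.2 The second moment is $O(d)$ outside a small subspace

**Lemma 2.** *For any state $\rho$, let $\Sigma=\mathbb EX^2$, and let $\Pi$ be its spectral projector onto $[0,16d]$. Then $\operatorname{Tr}((I-\Pi)\Sigma)\le8dr$.*

*Proof.* Each $R\in S$ equals $\pm PQ$ for exactly $d$ pairs $P,Q\in S$. By (2) and C.1, $\Sigma=\sum_Rc_R\rho_RR$ with $0\le c_R\le4d\,m_R$. Grouping by weight,

$$\Sigma=4d\sum_wG_w,\qquad \|G_w\|_{(2)}^2\le m_w^2M_w,\qquad M_w=\sum_{|R|=w}\rho_R^2.$$

We have $\|G_0\|_{\rm op}\le1$. Set $\beta=10^{-6}$.

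*Weights $1\le w\le\beta n$.* Take $3y=(w/n)^{1/L}$ in (7). Then $A(y)\le e^{2mw/n}\le e^w$, so $A_w\le(3e)^w(n/w)^{w/L}$. Also $M_w\le N_w$ and $N_w\ge(3n/w)^w$. Fact 1 with $p=2+\Delta/w$ gives

$$\|G_w\|_{(p)}^2\le\Big[3e^2\,\frac{w+\Delta}{n}\Big(\frac nw\Big)^{2/L}\Big]^w\le\big[3e^2(\sqrt\beta+2\sqrt\alpha)\big]^w\le16^{-w}.$$

Here we used $n^{2/L}\le\alpha^{-1/2}$, which holds for $L\ge4\xi$.

Split $G_w$ spectrally according to whether an eigenvalue exceeds $2^{-w}$ in absolute value. The large part has $\|\cdot\|_{(1)}$ norm at most

$$2^{w(p-1)}\|G_w\|_{(p)}^p\le2^{-wp}=2^{-2w-\Delta}.$$

*Weights $\beta n<w\le n/2$.* Taking $y=1/3$ in (7) gives $m_w\le3^m/\binom nw$.

To bound $M_w$, let $F$ contain each qubit independently with probability $y\le1$, and let $\rho^F$ be the reduced state. Then

$$\sum_Ry^{|R|}\rho_R^2=\mathbb E\,2^{|F|}\operatorname{Tr}\big[(\rho^F)^2\big]\le(1+y)^n.$$

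With $y=w/(n-w)$, this gives $M_w\le(n+1)\binom nw$. So $\|G_w\|_{(2)}^2\le(n+1)9^{n/k}2^{-\beta n}$, which is $2^{-\Omega(n)}$ for large $C_0$.

*Weights $w>n/2$.* Here $N_w\ge3^n$ by unimodality, while $A_w\le d$ and $M_w\le d$. So $\|G_w\|_{(2)}^2\le(8/9)^n$.

Since $\Delta=o(n)$, the last two ranges have total $\|\cdot\|_{(1)}$ norm at most $2^{-\Delta}$. Altogether $\Sigma=\Sigma'+\Sigma''$, where

$$\|\Sigma'\|_{\rm op}\le8d,\qquad \|\Sigma''\|_{\rm tr}\le8d^22^{-\Delta}=4dr.$$

Therefore

$$\operatorname{Tr}((I-\Pi)\Sigma)\le8d\operatorname{Tr}(I-\Pi)+4dr\le\tfrac12\operatorname{Tr}((I-\Pi)\Sigma)+4dr.\qquad∎$$

### C.3 A weak variance bound

We show that for Hermitian $O$,

$$\mathbb E\operatorname{Tr}(OX)^2\le8d^{0.6}\|O\|_{\rm F}^2.\tag{8}$$

Fix a typical $P$. Condition on the shuffle, and absorb it into $P$, $R$ and $\rho$. Let $\mu_j$ be the probability that the unconditioned design measures the restriction $P_j$. By (3) and (5), block $j$ measures both $P_j$ and $R_j$ with probability at most

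$$2\mu_j\big(\mathbf 1\{R_j=I\}+\mathbf 1\{R_j=P_j\}+2\cdot2^{-k_j}\big).$$

Expand the product over blocks into $3^m$ terms. In each term, $R$ is fixed on a set $F$ of blocks and free on the rest, whose dimension we call $d'$. Parseval's identity gives

$$\sum_{R'}\rho_{R_F\otimes R'}^2=d'\,\|\operatorname{Tr}_F(\rho R_F)\|_{\rm F}^2\le d'.$$

Averaging over the shuffle, and applying (4) to the unconditioned ensemble, we obtain

$$\sum_R\tau(P,R)\rho_R^2\le12^m\,\mathbb E\prod_j\mu_j\le12^m\,d/N_{|P|}\le d^{-0.8}.$$

The last step uses $N_{|P|}=d^{2-o(1)}$ and that $C_0$ is large.

Since $\sum_R\tau(P,R)=\lambda_P\le2$, Cauchy–Schwarz gives $\sum_R\tau(P,R)|\rho_R|\le2d^{-0.4}$. Also $\tau(P,Q)=\tau(P,R)$ when $R\propto PQ$. So the symmetric matrix $\lambda_P^{-1}\lambda_Q^{-1}\tau(P,Q)\operatorname{Tr}(\rho PQ)$, indexed by typical Paulis, has absolute row sums at most $8d^{-0.4}$. Now (8) follows from (2) and $\sum_P\operatorname{Tr}(OP)^2=d\|O\|_{\rm F}^2$.

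### C.4 Atypical Paulis

The enumerator of $\mathcal E_{\rm B}$ is $(1+3y^2)^q(1+y)^{n-2q}$, with $q=\lfloor(n-1)/2\rfloor$. Write $w=2u+u'$ with $0\le u\le q$ and $0\le u'\le n-2q$. We have $\binom nw\le n^2\binom{2q}{2u}\le n^4\binom qu^2$. So the coefficient of $y^w$ is at least $\binom qu3^u\ge\sqrt{N_w}/(3n^2)$. By (4), this ensemble has $\lambda'_P\ge1/(3n^2)$ for all $P$.

Let $X'=\sum_{P\text{ atypical}}\langle P\rangle P/\lambda'_P$. Hoeffding's inequality bounds the number of atypical Paulis, and gives

$$\mathbb E\|X'\|_{\rm F}^2=\sum_{P\text{ atypical}}1/\lambda'_P\le6n^2d^2e^{-2n\sqrt\alpha}\le dr.\tag{9}$$

The last step holds because $\Delta+\log n=o(n\sqrt\alpha)$.

### C.5 Reconstruction

Measure $T\ge dr^2$ copies with each ensemble. Let $Y$ be the sum of the empirical means of $X$ and $X'$, so that $\mathbb EY=\rho$. Write

$$Y-\rho=Z+Z',\qquad Z=\frac1T\sum_i\Pi(X_i-\mathbb EX)\Pi.$$

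Lemma 2 and (9) give $\mathbb E\|Z'\|_{\rm F}^2=O(dr/T)$. Fact 2 applies to $Z$ with $\sigma^2=16d/T$, $v^2=8d^{0.6}/T$ and $R=4d/T$. Both $v/\sigma$ and $R/\sigma$ are $d^{-\Omega(1)}$, so $\mathbb E\|Z\|_{\rm op}=O(\sqrt{d/T})$.

Following the projection approach of [4], output the state $\hat\rho_T$ of rank at most $r$ that is nearest to $Y$ in Frobenius norm. The error $H=\hat\rho_T-\rho$ has rank at most $2r$, and optimality gives

$$\|H\|_{\rm F}^2\le2\operatorname{Tr}[H(Z+Z')]\le2\|H\|_{\rm F}\big(\sqrt{2r}\,\|Z\|_{\rm op}+\|Z'\|_{\rm F}\big).$$

Hence $\mathbb E\|H\|_{\rm tr}=O(r\sqrt{d/T})$. With $T=O(dr^2/\epsilon^2)$, the error is below $\epsilon/3$ with probability at least $0.9$. Repeat $O(\log(2/\delta))$ times, and return an estimate that is within $2\epsilon/3$ of a majority of the estimates. ∎

## Appendix D: Proof of Theorem 1 in the remaining cases

On grids, and with all-to-all gates when $\xi>\sqrt{\log n}$, the ensemble $\mathcal E_2$ has depth $O(t_*)$. We first prove (6) for it. Put $q=2^h\ge n$.

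**Moments.** Let $\mathbb E_0$ denote expectation with $b$ uniform, so that $\mathbb Ef=d\,\mathbb E_0[\langle\rho\rangle f]$. Let $\mathcal T$ be the Haar twirl on a block. For $s=2,3$, the 3-design property gives

$$d^s\,\mathbb E_0|\psi\rangle\langle\psi|^{\otimes s}=z_s\sum_{\pi_0,\dots,\pi_m\in S_s}\bigotimes_{j=1}^m\mathcal T\big(\pi_{j-1}^{L_j}\otimes\pi_j^{R_j}\big)=\sum_{\nu\in S_s^m}W_s(\nu)\bigotimes_j\nu_j.$$

Here permutations act on the $s$ copies, $z_3\le1$, and $z_2\ge(1+1/q)^{-m-1}\ge1/e$.

If $\pi=\sigma$, then $\mathcal T(\pi\otimes\sigma)=\pi$. Otherwise write $\mathcal T(\pi\otimes\sigma)=\sum_\nu w_\nu\nu$. Let $p\ge q$ be the dimension of $R_j$, and let $\#$ count cycles. Taking inner products with a permutation $\mu$ gives

$$\sum_\nu(pq)^{\#(\mu^{-1}\nu)-s}\,w_\nu=q^{\#(\mu^{-1}\pi)-s}\,p^{\#(\mu^{-1}\sigma)-s}\le1/q.$$

For $s=3$, the matrix on the left is within $1/2$ of the identity in the $\ell_1\to\ell_1$ norm. So $\sum_\nu|w_\nu|\le12/q$, and

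$$\sum_\nu|W_3(\nu)|\le6(1+60/q)^m=O(1).\tag{10}$$

For $s=2$, the solution is

$$w_\pi=\frac{p(q^2-1)}{p^2q^2-1}\ge0,\qquad w_\sigma=\frac{q(p^2-1)}{p^2q^2-1}\ge\frac1{2q}.$$

Let $\nu_F$ be the identity on a set $F$ of blocks and the swap elsewhere. The term with $\pi_j=(\nu_F)_j$ and $\pi_0=\pi_1$ shows that $W_2(\nu_F)\ge(2q)^{-2|F|}/e$.

**Variance.** Let $d_F\ge(2q)^{4|F|}$ be the dimension of $F$. If $P$ is trivial on $F$, then

$$\lambda_P=d\,\mathbb E_0\langle P\rangle^2\ge W_2(\nu_F)\,d_F\ge\sqrt{d_F}/e.$$

Write $O=\sum_Po_PP$ and $A=\sum_Po_PP/\lambda_P$. The last bound gives $\|\operatorname{Tr}_FA\|_{\rm F}\le e\|O\|_{\rm F}$ for every $F$. Moreover,

$$\mathbb E\operatorname{Tr}(O\hat\rho)^2=d^3\,\mathbb E_0\langle\rho\rangle\langle A\rangle^2=\sum_\nu W_3(\nu)\operatorname{Tr}[\nu(\rho\otimes A\otimes A)].$$

In each term, first take the partial traces that correspond to fixed points of the $\nu_j$. Every remaining index joins two different tensors. The contraction is therefore at most the product of the three Frobenius norms, which is at most $e^2\|O\|_{\rm F}^2$. With (10), this proves (6).

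**Reconstruction.** Take a $1/4$-net of the unit sphere of $\mathbb C^d$, of size at most $9^{2d}$. By (6) and median of means, $O((d+\log(1/\delta))/\eta^2)$ copies suffice to estimate $\langle v|\rho|v\rangle$ within $\eta$ for all net vectors $v$, with probability $1-\delta$.

Output any state of rank at most $r$ that agrees with these estimates within $\eta$. It differs from $\rho$ by at most $4\eta$ in operator norm, and hence by at most $8r\eta$ in trace norm. Take $\eta=\epsilon/(9r)$. ∎

*Remark.* Eq. (6) implies $\|\mathbb E\hat\rho^2\|_{\rm op}=O(d)$, and $\lambda_P\ge1/e$ implies $\|\hat\rho\|_{\rm op}\le ed$. By Fact 2, the projection estimator of C.5 is therefore also optimal here when $r/\epsilon\ge n^2$.

## Appendix E: Proof of Theorem 2

### E.1 An information bound

**Lemma 3.** *Let $g$ be a standard Gaussian vector, and let $\mathcal K$ be a compact convex set with $\Pr(g\in\mathcal K)\ge1/2$. Let $(\rho_g)_{g\in\mathcal K}$ be a smooth family of states of rank at most $r$. Suppose that:*

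1. *For some $H\ge10$ and every matrix $\sigma$, $\Pr(g\in\mathcal K,\ \|\rho_g-\sigma\|_{\rm tr}<\epsilon)\le e^{-H}$.*
2. *For every $g\in\mathcal K$ and every circuit of depth $t$, the outcome law satisfies $\sum_b|\nabla p_g(b)|^2/p_g(b)\le\mathcal I$.*

*Then adaptive $(\epsilon,1/3)$-QST at depth $t$ needs $T\ge H/\mathcal I$.*

*Proof.* Draw $g$ conditioned on $\mathcal K$, and fix the best random seed of the protocol. This prior satisfies the log-Sobolev inequality $\operatorname{Ent}f\le\frac12\mathbb E[|\nabla f|^2/f]$, as does every restriction of the standard Gaussian to a convex set [28].

Apply it to the likelihood of each transcript, and sum over transcripts. The mutual information between $g$ and the transcript is then at most half the expected squared norm of the score. The score is a sum of $T$ martingale differences, so the mutual information is at most $T\mathcal I/2$. By Fano's inequality and assumption 1, it is at least $\frac23(H-\ln2)-\ln2\ge H/2$. ∎

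To check assumption 1, let $G$ be a matrix that is linear in $g$, with $\|G\|_{\rm tr}\le a|g|$. Put $\mu=\mathbb E\|G\|_{\rm tr}$. By symmetry and convexity, $\mathbb E\|G-M\|_{\rm tr}\ge\mu$ for every $M$. Gaussian concentration and Cauchy–Schwarz give

$$\Pr\big(\|G-M\|_{\rm tr}\le\mu/2\big)\le e^{-\mu^2/(8a^2)},\qquad \mu\ge\frac{(\mathbb E\|G\|_{\rm F})^2}{\mathbb E\|G\|_{\rm op}}.\tag{11}$$

Below, $\theta=C_1\epsilon$ for a large constant $C_1$, and $\epsilon_0$ is small in terms of $C_1$.

### E.2 All-to-all gates, and grids with $\Delta\ge n^{3/4}$

Let $s$ be the largest power of two with $s\le r/2$, and let $n'=n-\log s\ge\Delta$. For a matrix $J$ with $d$ rows, define the norm

$$\beta_U(J)=d^{-1/2}\sum_b\|\langle b|UJ\|\le\|J\|_{\rm F}.$$

**Step 1: a random subspace with concentrated outcomes.** Let $J=|\phi\rangle_F\otimes I/\sqrt s$, where $F$ is a set of $n'$ qubits and $\phi$ is a product of Haar-random qubit states. Then $J^\dagger J=I/s$. We choose the law of $F$ so that every $U$ of depth $t$ satisfies

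$$\mathbb E\,\beta_U(J)\le\eta:=e^{-n^{2/3}}.\tag{12}$$

The quantity $\beta_U(J)$ is the Bhattacharyya coefficient between the outcome law of $JJ^\dagger$ and the uniform law. It can only increase when output bits are discarded. Keep bits whose backward light cones are disjoint, lie in $F$, and have size at most $\Lambda$. Given $\phi$, these bits are independent, with biases $\mu_i=\langle\phi|U^\dagger Z_iU|\phi\rangle$. Thus

$$\beta_U(J)\le\prod_i\frac{\sqrt{1+\mu_i}+\sqrt{1-\mu_i}}2\le\prod_i\big(1-\mu_i^2/8\big).$$

The $\mu_i$ are independent. Writing $U^\dagger Z_iU=\sum_Po_PP$ gives $\mathbb E\mu_i^2=\sum_Po_P^23^{-|P|}\ge3^{-\Lambda}$.

On a grid, take $\Lambda=(2t+1)^D\le(3c)^D\log n$. Let $F$ contain $\lfloor n^{3/4}/\Lambda\rfloor$ disjoint cubes of side $2t+1$, and keep their central bits. This gives (12) for small $c$.

With all-to-all gates, take $\Lambda=2^t$. Each qubit lies in at most $\Lambda$ cones, so there are at least $n/\Lambda^2$ disjoint cones. Select each qubit independently with probability $\alpha$. Condition on selecting at most $n'$ qubits, an event of probability at least $1/2$, and extend the selected set to $F$. Keeping the bits whose cones were fully selected gives

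$$\mathbb E\,\beta_U(J)\le2\exp\Big(-\frac{n(\alpha/3)^\Lambda}{8\Lambda^2}\Big).$$

For $c\le1/10$, the condition $1\le t\le c\log(2\xi)$ implies $\Lambda\le\xi/256$. Hence $(\alpha/3)^\Lambda\ge\alpha^{3\Lambda}\ge(2n)^{-1/80}$, and (12) follows.

**Step 2: one subspace for all circuits.** The circuits of depth $t\le n$ have an operator-norm net of mesh $d^{-2}$ and size $e^{O(n^3)}$. Take $N=\lfloor1/\eta\rfloor$ independent copies $J_a$. For each $U$,

$$\mathbb E\exp\sum_a\beta_U(J_a)\le(1+2\eta)^N\le e^2.$$

By a union bound, some choice has $\sum_a\beta_U(J_a)=O(n^3)$ on the net. Since $N\le d^2$, this holds for all $U$ of depth $t$.

Let $J'=N^{-1/2}\sum_a\pm J_a$ with random signs. Always $\beta_U(J')=O(n^3\sqrt\eta)$. Also $\mathbb E\operatorname{Tr}J'^\dagger J'=1$ and $\mathbb E\operatorname{Tr}[(J'^\dagger J')^2]\le3/s$. Apply the Paley–Zygmund inequality to a random eigenvalue. For some signs, $J'^\dagger J'$ then has $s'\ge s/12$ eigenvalues that are at least $1/(2s)$.

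Multiplying $J'$ on the right by a suitable $s\times s'$ matrix of norm at most $\sqrt{24}$ gives $J_*$ with

$$J_*^\dagger J_*=I/s',\qquad \sup_U\beta_U(J_*)=O(n^3\sqrt\eta).$$

**Step 3: a masking vector.** Put $u=\max\{\theta,2^{-\sqrt n}\}$. Let $\chi$ have independent complex Gaussian entries of variance $1/d$. For fixed $U$, the number of $b$ with $d|\langle b|U|\chi\rangle|^2<4u$ is binomial with mean at most $4ud$. It exceeds $8ud$ with probability at most $e^{-ud}$.

Using the net again, we can fix $\chi$ with $\|\chi\|^2\le2$ such that, for every $U$ of depth $t$, all but $8ud$ outcomes satisfy $d|\langle b|U|\chi\rangle|^2\ge u$.

**Step 4: the hard family.** Let $G$ be a $d\times s'$ matrix whose columns are orthogonal to the range of $J_*$. Its $2(d-s')s'$ real coordinates form $g$. Define

$$W=J_*+\frac{\theta G}{\sqrt{ds'}},\qquad \rho_g=\frac{WW^\dagger+\chi\chi^\dagger}{Z_g},\qquad \mathcal K=\{\|G\|_{\rm F}^2\le4ds'\},$$

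where $Z_g$ normalizes the trace. The rank is at most $s'+1\le r$. On $\mathcal K$ we have $1\le Z_0\le3$ and $0\le Z_g-Z_0\le4\theta^2$.

Let $W_b,J_b,G_b,\chi_b$ be the $b$-th rows of $UW,UJ_*,UG,U\chi$. Normalization only centers the score, so the Fisher trace is at most

$$\frac{4\theta^2}{ds'}\sum_b\frac{|W_b|^2}{|W_b|^2+|\chi_b|^2}.$$

Outside the $8ud$ exceptional outcomes, the summand is at most

$$\min\{1,\,d|W_b|^2/u\}\le\sqrt{2d/u}\,|J_b|+\frac{2\theta^2|G_b|^2}{s'u}.$$

The sum is therefore at most $d\big(8u+\sqrt{2/u}\,\beta_U(J_*)+8\theta^2/u\big)=O(du)$. So $\mathcal I=O(\theta^2u/s')$.

For assumption 1, suppose that $g\in\mathcal K$ and $\|\rho_g-\sigma\|_{\rm tr}<\epsilon$. Then

$$\|WW^\dagger+\chi\chi^\dagger-Z_0\sigma\|_{\rm tr}\le3\epsilon+4\theta^2\le4\epsilon.$$

For the isometry $V=\sqrt{s'}J_*$, we have $(I-VV^\dagger)WW^\dagger V=\theta G/(s'\sqrt d)$. Hence $\|G-M\|_{\rm tr}\le4s'\sqrt d/C_1$, for a matrix $M$ that does not depend on $g$.

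In (11) we have $a=\sqrt{s'}$ and $\mu=\Omega(s'\sqrt d)$, since $s'\le d/2$ and $\mathbb E\|G\|_{\rm op}=O(\sqrt d)$. So $H=\Omega(ds')$ for large $C_1$. As $s'=\Omega(r)$, Lemma 3 gives $T=\Omega(dr^2/(\epsilon^2u))$, as required.

### E.3 Grids with $\Delta<n^{3/4}$

Now let $s$ be the largest power of two with $s\le r$. Freeze $n-\log s\le\Delta$ qubits in the state $|0\rangle$.

Choose cubes of side $\ell=8Dt$ and volume $v=\ell^D$ that avoid the frozen qubits and are more than $2t$ apart. Put $p=2^{-3v/2}$. For small $c$ we have $p\ge n^{-0.05}$, and we can choose $h\ge n^{0.95}$ such cubes.

Let $\mathcal G$ be the set of Paulis on the unfrozen qubits that are trivial on at most $hp/2$ cubes. A uniform Pauli is trivial on $h4^{-v}\le hp/16$ cubes on average. So $|\mathcal G|\ge7s^2/8$, and $I\notin\mathcal G$.

**Shallow basis vectors avoid $\mathcal G$.** For $|\psi\rangle=U^\dagger|b\rangle$, draw an $n$-qubit Pauli $P$ with probability $\langle P\rangle^2/d$. Its marginal on a set $F$ of qubits is $2^{-|F|}\operatorname{Tr}(P_F\psi^FP_F\psi^F)$, where $\psi^F$ is the reduced state. The cubes have disjoint light cones, so their joint reduced state is a product. The restrictions of $P$ to the cubes are therefore independent.

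At most $2D\ell^{D-1}t=v/4$ gates cross the boundary of a cube, and each multiplies the Schmidt rank by at most 4. The purity of each cube is thus at least $2^{-v/2}$, and $P$ is trivial on it with probability at least $p$. By the Chernoff bound, the unfrozen part of $P$ lies in $\mathcal G$ with probability at most $\zeta=e^{-n^{0.9}/8}$.

Let $|\phi_b\rangle=(I\otimes\langle0\cdots0|)|\psi\rangle$ and $y_b=s^{-1}\sum_{P\in\mathcal G}\langle\phi_b|P|\phi_b\rangle^2$. The operators $P\otimes|0\cdots0\rangle\langle0\cdots0|/\sqrt s$, for $P\in\mathcal G$, are orthonormal. They lie in the span of the Paulis whose unfrozen part is in $\mathcal G$. Bessel's inequality gives $y_b\le\zeta$, and Parseval's identity gives $y_b\le\|\phi_b\|^4$. Hence $y_b\le\sqrt\zeta\,\|\phi_b\|^2$.

**The hard family.** Let $G=s^{-1}\sum_{P\in\mathcal G}g_PP$. It is a conditional expectation of a normalized GUE matrix, so $\mathbb E\|G\|_{\rm op}\le C_2$ for a constant $C_2$. On $\mathcal K=\{\|G\|_{\rm op}\le2C_2\}$, define

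$$\rho_g=\frac{I+\theta G}{s}\otimes|0\cdots0\rangle\langle0\cdots0|.$$

For small $\epsilon_0$ these are states of rank $s$, and $p_g(b)\ge\|\phi_b\|^2/(2s)$. Since $|\nabla p_g(b)|^2=\theta^2y_b/s^3$, we may take $\mathcal I=2\theta^2d\sqrt\zeta/s^2$.

The event $\|\rho_g-\sigma\|_{\rm tr}<\epsilon$ places $G$ in a fixed trace-norm ball of radius $s/C_1$. In (11) we have $a=1$ and $\mu=\Omega(s)$, so $H=\Omega(s^2)$. Lemma 3 gives

$$T=\Omega\Big(\frac{s^4}{\epsilon^2d\sqrt\zeta}\Big)=\Omega\Big(\frac{dr^2}{\epsilon^2}\,4^{-\Delta}\,e^{n^{0.9}/16}\Big).$$

Since $\Delta<n^{3/4}$, this exceeds $2^{\sqrt n}\,dr^2/\epsilon^2$. ∎
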